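# IMPORTANCE WEIGHTS AS RANDOM SUMS: A SHORT PROOF OF THE ENTROPY-DEPENDENT SAMPLE BOUND FOR BOUNDED-RATIONAL RL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded-rational reinforcement learning rests on a sample bound: when a controller's noisy representations have low entropy, few episodes suffice to choose among nearby updates. We give a short, elementary proof of this bound under its original assumptions. The main observation is that the change in a product of numbers in $[0,1]$ is at most twice the mean absolute change in their sum over a random subset. Trajectory importance weights can therefore be compared with one linear function of the policy head, and a single potential argument finishes the statistical analysis. The proof recovers the original explicit guarantee, lowers the horizon factor from $T^3$ to $T^2$, and removes the explicit dependence on the number of actions. A rescaling also gives the horizon-free variant, which previously needed its own proof.

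## 1 INTRODUCTION

An agent that chooses a policy update from finitely many episodes may choose one that only fits those episodes. Anonymous (2027), called *the source* below, shows that representation entropy limits this risk. Its main result is Theorem 5.1, stated in full as Theorem B.1. For horizon $T$ and representation complexity at most $c$, it says that $O(\varepsilon^{-2}[T^3e^{O(c)}+\log(1/\delta)])$ episodes suffice to select an $\varepsilon$-optimal local update with confidence $1-\delta$.

The difficulty is the importance weight. With the encoder fixed, each action probability is linear in the policy head, and Cauchy–Schwarz controls all heads at once. The weight, however, multiplies $T$ such terms. The source extends this product to a cube by clipping, treats it as a general Lipschitz function, and applies vector contraction for Rademacher complexities.

We use the fact that it is a product. If $S$ is a uniformly random set of decision times and $u,v\in[0,1]^T$, then

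$$\Big|\prod_t u_t-\prod_t v_t\Big|\le 2\,\mathbb E_S\Big|\sum_{t\in S}(u_t-v_t)\Big|. \tag{1}$$

The expression inside the last absolute value is linear, and the constant does not depend on $T$.

This note makes three contributions. It proves the source's main theorem from (1) and Hoeffding's lemma, without invoking any of the source's lemmas. It sharpens that theorem with no extra work. It also obtains the source's horizon-free Theorem B.2 from the same argument.

## 2 RELATED WORK

**Bounded-rational RL.** The objective, estimator and assumptions come from Anonymous (2027), whose proof is the only earlier one we know. We keep two of its ideas: integrating the information-density tail, and freezing the occupancy density at the price of a relative-entropy remainder. Our Lemma A.3 corresponds to its Lemma B.2. We derive the first half without differentiation and follow its argument for the second half. What we replace is the uniform deviation argument.

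**Contraction and products.** Scalar contraction appears in Ledoux & Talagrand (1991). Meir & Zhang (2003) prove it by pairing two suprema. Maurer (2016) extends their method to vectors using the lower Khintchine inequality, and Foster & Rakhlin (2019) obtain an $\ell_\infty$ version through covering numbers. The pairing step in our Lemma A.2 is Meir and Zhang's, in Maurer's randomized form, combined with the classical ghost sample. DeSalvo et al. (2015) bound the complexity of a product of two bounded classes by a multiple of the sum of their complexities. We know of no earlier statement of (1).

**Potentials and smoothed measures.** Our potential fills in the unseen part of the sample with random signed vectors. This is the random-playout idea of online learning (Rakhlin et al., 2012), and we control it by the usual exponential martingale method (Hoeffding, 1963). The second moment in our proof is one plus the $\chi^2$ mutual information of the Gaussian channel. Goldfeld et al. (2020) identified the role of that quantity for smoothed empirical measures.

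## 3 PRELIMINARIES

An episode $\tau$ has histories $H_t$ and actions $A_t$ for $t=0,\dots,T-1$. The action set $\mathcal A$ has $K$ elements, and the return satisfies $G(\tau)\in[0,R_{\max}]$. Fix $\sigma>0$ and let $k_z$ be the $\mathcal N(z,\sigma^2I)$ density on $\mathbb R^{d_Z}$. A controller $q$ has encoders $\phi_{q,t}$ and heads $\pi_{q,t}$, and it acts with probabilities

$$q_t(a\mid H)=\int\pi_{q,t}(a\mid y)\,k_{\phi_{q,t}(H)}(y)\,dy.$$

**The objective.** Run $q$, and independently draw a uniform decision time $U$ and a standard Gaussian vector $\xi$. Set $Z=\phi_{q,U}(H_U)$ and $Y=Z+\sigma\xi$, and let $p_q$ be the density of $Y$. For $\lambda\ge0$, define

$$C(q)=I(Z;Y)=\mathbb E_q D_{\rm KL}(k_Z\|p_q),\qquad F_\lambda(q)=\mathbb E_qG-\lambda C(q).$$

**The evaluation rule.** Fix a reference controller $w$ and a candidate set $\mathcal Q$. Then draw independent episodes $\tau_1,\dots,\tau_N$ from $w$. Write $p=p_w$ and $c_w(z)=D_{\rm KL}(k_z\|p)$. Given an estimate $\widehat c_w$ of this cost, candidate $q$ receives the score

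$$\widehat L(q)=\frac1N\sum_{i=1}^NW_q(\tau_i)\Big[G(\tau_i)-\frac\lambda T\sum_t\widehat c_w(\phi_{q,t}(H_{it}))\Big],\qquad W_q=\prod_t\frac{q_t(A_t\mid H_t)}{w_t(A_t\mid H_t)}. \tag{2}$$

When $q$ and $w$ allow the same actions, $W_q$ is the density of the episode law of $q$ with respect to that of $w$. We take suprema over $\mathcal Q$ to be measurable, as the source's proof implicitly does.

## 4 THE STATISTICAL GUARANTEE

**Theorem 4.1 (Local learning with a quadratic horizon factor).** *Suppose $C(w)\le c$, and assume the source's conditions on tails, update sizes and approximation errors, listed in Appendix A. With probability at least $1-\delta$, the candidate selected by (2) has $F_\lambda$ within $\varepsilon$ of the supremum over $\mathcal Q$. When the remaining parameters are held constant, this takes*

$$N=O\left(\frac{T^2e^{O(c)}+\log(1/\delta)}{\varepsilon^2}\right)$$

*episodes.*

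Appendix A gives the explicit statement and the whole proof.

**Why entropy enters.** View a candidate's heads as one vector in an $L^2(p)$ space. Its norm is at most $\sqrt T$, because its entries are probabilities. By (1), two importance weights differ by no more than the mean absolute difference of these vectors tested against a random vector $x$, up to a small error from the encoders. The second moment of $x$ is $O(Te^{O(c)})$. Multiplying the two norms gives an error of order $Te^{O(c)}/\sqrt N$.

**What the proof removes.** Table 1 compares the arguments. We use Hoeffding's lemma, stated in Appendix A. The other tools are the mean value theorem, the chain rule for relative entropy, and the inequalities of Jensen, Markov and Cauchy–Schwarz.

Table 1: **Steps in the two proofs.**

| Task | Source | This note |
|---|---|---|
| Handle the product | Vector contraction, which rests on Khintchine's inequality | Inequality (1) |
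| Obtain a uniform bound | Symmetrization, contraction and bounded differences, each quoted | One potential argument, given in full |
| Bound the linear class | A Rademacher bound for each time and action, then a sum | One second moment |
| Allow encoder changes | A clipped extension, auxiliary controllers and a transfer step | An additive term in one pointwise inequality |
| Remove the horizon factor | A second proof with two scalar contractions | A rescaling (Appendix B) |

## 5 DISCUSSION AND CONCLUSION

Once the importance weight is compared with a random sum, the entropy-dependent bound becomes a second-moment calculation. Treating the weight as a general Lipschitz function costs a factor $\sqrt T$ in the error. Avoiding that step both shortens the proof and saves a factor $T$ in episodes.

**Limitations.** We retain the source's assumptions and do not show that training maintains them. The bound still depends on the smallest positive action probability, which may itself depend on $K$. We do not claim that $T^2$ is optimal.

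## REFERENCES

Anonymous. Rational agents resist entropy: Bounded rationality as the principled objective for RL under finite samples. Under review at *ICLR*, 2027.

Giulia DeSalvo, Mehryar Mohri, and Umar Syed. Learning with deep cascades. In *Algorithmic Learning Theory (ALT)*, 2015.

Dylan J. Foster and Alexander Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. *arXiv:1911.06468*, 2019.

Ziv Goldfeld, Kristjan Greenewald, Jonathan Niles-Weed, and Yury Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66(7), 2020. arXiv:1905.13576.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Andreas Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory (ALT)*, 2016. arXiv:1605.00251.

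Ron Meir and Tong Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

Alexander Rakhlin, Ohad Shamir, and Karthik Sridharan. Relax and localize: From value to algorithms. *arXiv:1204.0870*, 2012.

## A PROOF OF THE COMPLETE-EPISODE BOUND

The following are the assumptions of the source's Theorem B.1, with its constants $a,A,d_{\rm tot}$ renamed $\gamma,\Gamma,d$.

1. **Encoders.** All outputs of $\phi_w$ and of $\phi_q$, $q\in\mathcal Q$, have norm at most $M$. At every history, $\|\phi_{q,t}(H)-\phi_{w,t}(H)\|\le\rho$.
2. **Actions.** Each nonzero $w_t(a\mid H)$ is at least $b>0$. Candidates allow the same actions as $w$, and on these actions $|\log(q_t/w_t)|\le d_t$, where $\sum_td_t\le d$.
3. **Entropy and tail.** We have $C(w)\le c$. For some $\gamma,\Gamma\ge1$ and $\beta>1$, the variable $\iota=\log[k_Z(Y)/p(Y)]$ satisfies $\Pr_w\{\iota>\gamma C(w)+s\}\le\Gamma e^{-\beta s}$ for all $s\ge0$.
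4. **Approximation.** Almost surely, $|\widehat c_w(z)-c_w(z)|\le\epsilon_{\rm cost}$ for all $\|z\|\le M$. The selected $\widehat q\in\mathcal Q$ satisfies $\widehat L(\widehat q)\ge\sup_{\mathcal Q}\widehat L-\eta_{\rm opt}$.

The source's constants are

$$\kappa=e^d,\qquad R=R_{\max}+\frac{2\lambda M^2}{\sigma^2},\qquad V=\Big(1+\frac\Gamma{\beta-1}\Big)e^{\gamma c},$$

$$D_\phi=\frac{\kappa RT\rho}{b\sigma},\qquad e_c=\frac{2M\rho}{\sigma^2},\qquad\Delta_{\rm KL}=d\tanh\frac d2+\frac{\rho^2}{2\sigma^2}.$$

**Full statement of Theorem 4.1.** *Under assumptions 1–4, for every $N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\begin{aligned}\sup_{q\in\mathcal Q}F_\lambda(q)-F_\lambda(\widehat q)\le{}&\frac{\kappa R}{\sqrt N}\Big[\frac Tb\sqrt{8V}+\sqrt{2\log(1/\delta)}\Big]\\&+D_\phi+2\kappa\lambda e_c+2\kappa\lambda\epsilon_{\rm cost}+\eta_{\rm opt}+\lambda\Delta_{\rm KL}.\end{aligned}\tag{3}$$

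*In particular, the right side is at most $\varepsilon$ under the source's budgets*

$$N\ge\frac{64\kappa^2R^2}{\varepsilon^2}\Big[\frac{4KT^{3/2}}b\sqrt V+\sqrt{2\log(2/\delta)}\Big]^2,$$

$$2D_\phi+4\kappa\lambda e_c+2\kappa\lambda\epsilon_{\rm cost}+\eta_{\rm opt}+\lambda\Delta_{\rm KL}\le\frac{3\varepsilon}4.$$

*This remains true when $4KT^{3/2}$ is replaced by $\sqrt8\,T$.*

In either case the two lines on the right of (3) are at most $\varepsilon/8$ and $3\varepsilon/4$. It therefore suffices to prove (3).

**Lemma A.1 (Products and random sums).** *Inequality (1) holds for all $u,v\in[0,1]^T$.*

*Proof.* Put $\Delta_t=u_t-v_t$, and let $m$ be the right side of (1). Jensen's inequality gives $|\sum_t\Delta_t|\le m$. Pairing each subset that omits $t$ with the subset obtained by adding $t$ gives $|\Delta_t|\le m$. By the mean value theorem, for some $z\in[0,1]^T$,

$$\prod_tu_t-\prod_tv_t=\sum_t\Delta_t\prod_{s\ne t}z_s=\Big[\prod_sz_s\Big]\sum_t\Delta_t+\sum_t\Big[(1-z_t)\prod_{s\ne t}z_s\Big]\Delta_t.$$

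For independent trials with success probabilities $z_s$, the brackets are the probabilities that no trial fails and that only trial $t$ fails. They are nonnegative and sum to at most one, so the whole expression has absolute value at most $m$. □

The next proof uses Hoeffding's lemma (Hoeffding, 1963): if $X$ takes values in an interval of length $2B$, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2B^2/2}$ for all real $s$.

**Lemma A.2 (Uniform deviation from a potential).** *Let $\tau$ and $S$ be independent, and let $x=x(\tau,S)$ be a square-integrable vector in a separable Hilbert space. Suppose functions $g_q$ and vectors $f_q$ satisfy $|g_q|\le B$, $\|f_q\|\le\Lambda$ and*

$$|g_q(\tau)-g_{q'}(\tau)|\le\mathbb E_S|\langle f_q-f_{q'},x\rangle|+r\qquad\text{for all }q,q'. \tag{4}$$

*For independent copies $\tau_1,\dots,\tau_N$ of $\tau$, with probability at least $1-\delta$,*

$$\sup_q\frac1N\sum_{i=1}^N\big(g_q(\tau_i)-\mathbb Eg_q\big)\le2\Lambda\sqrt{\frac{\mathbb E\|x\|^2}N}+B\sqrt{\frac{2\log(1/\delta)}N}+r.$$

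*Proof.* Let $\zeta=\pm2x$ with an independent fair sign, and let $\tau'$ be an independent copy of $\tau$. For any bounded family of numbers $h_q$,

$$\begin{aligned}
2\,\mathbb E\sup_q\big[h_q+g_q(\tau)-\mathbb Eg_q\big]
&\le\mathbb E\sup_{q,q'}\big[h_q+h_{q'}+(g_q-g_{q'})(\tau)-(g_q-g_{q'})(\tau')\big]\\
&\le\mathbb E\sup_{q,q'}\big[h_q+h_{q'}+2|(g_q-g_{q'})(\tau)|\big]\\
&\le\mathbb E\sup_{q,q'}\big[h_q+h_{q'}+|\langle f_q-f_{q'},\zeta\rangle|\big]+2r\\
&=2\,\mathbb E\sup_q\big[h_q+\langle f_q,\zeta\rangle\big]+2r.
\end{aligned}\tag{5}$$

The first line replaces $\mathbb Eg_q$ by $g_q(\tau')$ using Jensen's inequality, and adds the same bound with $\tau,\tau'$ exchanged. The second holds because $a-a'$ is at most the average of $2|a|$ and $2|a'|$, and $\tau,\tau'$ have the same law. The third uses (4) and Jensen's inequality. In the fourth, symmetry in $q,q'$ removes the absolute value, and $-\zeta$ has the law of $\zeta$.

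Take independent copies $\zeta_1,\dots,\zeta_N$ of $\zeta$, independent of the data, and define

$$\Phi_j=\mathbb E_\zeta\sup_q\Big[\sum_{i\le j}\big(g_q(\tau_i)-\mathbb Eg_q\big)+\Big\langle f_q,\sum_{i>j}\zeta_i\Big\rangle\Big].$$

We must bound $\Phi_N/N$. Since the $\zeta_i$ are independent and centered,

$$\Phi_0\le\Lambda\,\mathbb E\Big\|\sum_i\zeta_i\Big\|\le2\Lambda\sqrt{N\,\mathbb E\|x\|^2}.$$

Condition on $\tau_1,\dots,\tau_{j-1}$. Applying (5), with $h_q$ collecting all terms with $i\ne j$, shows that $\Phi_j$ has conditional mean at most $\Phi_{j-1}+r$. Changing $\tau_j$ moves $\Phi_j$ by at most $2B$. Hoeffding's lemma, applied at each $j$, therefore gives

$$\mathbb Ee^{s(\Phi_N-\Phi_0-Nr)}\le e^{Ns^2B^2/2}\qquad(s>0).$$

By Markov's inequality, optimized over $s$, we have $\Phi_N\le\Phi_0+Nr+B\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$. □

To account for the entropy penalty, put

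$$G_q(\tau)=G(\tau)-\frac\lambda T\sum_tc_w(\phi_{q,t}(H_t)),\qquad L(q)=\mathbb E_qG_q=\mathbb E_w[W_qG_q].$$

**Lemma A.3 (The reference cost).** *On the ball of radius $M$, the function $c_w$ takes values in $[0,2M^2/\sigma^2]$ and is $2M/\sigma^2$-Lipschitz. Every $q\in\mathcal Q$ satisfies $0\le F_\lambda(q)-L(q)\le\lambda\Delta_{\rm KL}$.*

*Proof.* Let $Z$ have its law under $w$. Expanding $p/k_z$ at $z+\sigma\xi$ and using $\mathbb E\langle\xi,z\rangle=0$ gives

$$c_w(z)=-\mathbb E_\xi\log\mathbb E_Z\exp\Big(\frac{\langle\xi,Z\rangle}\sigma-\frac{\|z-Z\|^2}{2\sigma^2}\Big).$$

This relative entropy is nonnegative, and Jensen's inequality bounds it by $\mathbb E\|z-Z\|^2/(2\sigma^2)\le2M^2/\sigma^2$. Replacing $z$ by $z'$ moves the exponent by $|\langle z-z',z+z'-2Z\rangle|/(2\sigma^2)\le2M\|z-z'\|/\sigma^2$, so it moves $c_w$ by no more than this bound.

By the definitions, $F_\lambda(q)-L(q)=\lambda D_{\rm KL}(p_q\|p)\ge0$. The chain rule bounds this divergence by the one between the laws of $(\tau,U,Y)$ under $q$ and $w$, and bounds the latter by $\mathbb E_w[W_q\log W_q]+\rho^2/(2\sigma^2)$. Now $W_q\in[e^{-d},e^d]$ has mean one. On that interval $v\log v$ lies below its chord, whose value at $v=1$ is $d\tanh(d/2)$. □

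*Proof of Theorem 4.1.* All expectations over episodes are under $w$.

**Heads as vectors.** Work in $L^2$ of $\{0,\dots,T-1\}\times\mathcal A\times\mathbb R^{d_Z}$, with counting measure on the first two factors and $p(y)\,dy$ on the third. With $Z_t=\phi_{w,t}(H_t)$, define

$$f_q(s,a,y)=\pi_{q,s}(a\mid y),\qquad x_t(s,a,y)=\frac{e^{-d_t}\,\mathbf 1\{s=t,\ a=A_t\}}{w_t(A_t\mid H_t)}\cdot\frac{k_{Z_t}(y)}{p(y)}.$$

Each head is a probability vector, so $\|f_q\|^2\le T$. Let $x=2\kappa R\sum_{t\in S}x_t$, where $S$ is an independent, uniformly random set of times. The $x_t$ have disjoint supports, and each is included with probability $1/2$. Hence

$$\mathbb E\|x\|^2\le\frac{2\kappa^2R^2}{b^2}\sum_t\mathbb E\int\frac{k_{Z_t}(y)^2}{p(y)}\,dy=\frac{2\kappa^2R^2T}{b^2}\,\mathbb Ee^\iota\le\frac{2\kappa^2R^2TV}{b^2}. \tag{6}$$

The last step integrates the tail: $\mathbb Ee^\iota\le e^{\gamma c}\big(1+\int_0^\infty\Gamma e^{(1-\beta)s}ds\big)=V$.

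**Comparing two candidates.** Put $u_{q,t}=e^{-d_t}q_t(A_t\mid H_t)/w_t(A_t\mid H_t)\in[0,1]$, so that $W_q=e^{\sum_td_t}\prod_tu_{q,t}$. The inner product $\langle f_q,x_t\rangle$ is $u_{q,t}$ with the encoder output $\phi_{q,t}(H_t)$ replaced by $Z_t$. The total variation distance between $k_z$ and $k_{z'}$ is $\Pr\{|\xi_1|\le\|z-z'\|/(2\sigma)\}\le\|z-z'\|/(2\sigma)$. Therefore

$$|u_{q,t}-\langle f_q,x_t\rangle|\le\frac\rho{2b\sigma}. \tag{7}$$

Let $\ell_q=W_qG_q$. Lemma A.3 gives $|G_w|\le R$ and $|G_q-G_w|\le\lambda e_c$. Using $W_q\le\kappa$, then Lemma A.1, and then (7) with $\mathbb E|S|=T/2$, we get

$$\begin{aligned}
|\ell_q-\ell_{q'}|&\le R\,|W_q-W_{q'}|+2\kappa\lambda e_c\\
&\le2\kappa R\,\mathbb E_S\Big|\sum_{t\in S}(u_{q,t}-u_{q',t})\Big|+2\kappa\lambda e_c\\
&\le\mathbb E_S|\langle f_q-f_{q'},x\rangle|+D_\phi+2\kappa\lambda e_c.
\end{aligned}\tag{8}$$

**Selecting the update.** Fix $q^*\in\mathcal Q$ and set $g_q=\ell_q-\ell_{q^*}$. Every $\ell_q$ lies in $[-2\kappa\lambda M^2/\sigma^2,\ \kappa R_{\max}]$, so $|g_q|\le\kappa R$. By (8), Lemma A.2 applies with $B=\kappa R$, $\Lambda=\sqrt T$ and $r=D_\phi+2\kappa\lambda e_c$. Together with (6), it shows that with probability at least $1-\delta$,

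$$\frac1N\sum_ig_{\widehat q}(\tau_i)+L(q^*)-L(\widehat q)\le\frac{\kappa R}{\sqrt N}\Big[\frac Tb\sqrt{8V}+\sqrt{2\log(1/\delta)}\Big]+D_\phi+2\kappa\lambda e_c.$$

Each score $\widehat L(q)$ is within $\kappa\lambda\epsilon_{\rm cost}$ of the sample mean of $\ell_q$. The average on the left is thus at least $-\eta_{\rm opt}-2\kappa\lambda\epsilon_{\rm cost}$. Lemma A.3 also gives

$$F_\lambda(q^*)-F_\lambda(\widehat q)\le L(q^*)-L(\widehat q)+\lambda\Delta_{\rm KL}.$$

This proves (3) with $F_\lambda(q^*)$ in place of the supremum. Finally, let $F_\lambda(q^*)$ increase to the supremum along a sequence. The events on which these bounds hold decrease, and each has probability at least $1-\delta$, so their intersection does too. □

## B THE HORIZON-FREE BOUND BY RESCALING

**Corollary B.1 (Cumulative control of the heads).** *Keep assumptions 1 and 4, the lower bound $b$, and the common action support. Suppose that $\rho\le b\sigma/2$ and that every candidate satisfies $|\pi_{q,t}-\pi_{w,t}|\le\nu_t\le b/4$ pointwise, with $\sum_t\nu_t\le\nu$. Suppose also that*

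$$\Pr_w\{\iota>\gamma c+s\mid U=t\}\le\Gamma e^{-\beta s}\qquad\text{for all }t\text{ and all }s\ge0.$$

*Then (3) holds with $d=2\nu/b+T\rho/(b\sigma)$, and with $\nu\sqrt{8KV}$ in place of $T\sqrt{8V}$.*

*Proof.* The total variation bound above gives $|q_t-w_t|\le\nu_t+\rho/(2\sigma)\le b/2$. Since $|\log(1+v)|\le2|v|$ for $|v|\le1/2$, assumption 2 holds with $d_t=2\nu_t/b+\rho/(b\sigma)$.

In the preceding proof, replace the time-$t$ block of $f_q$ by $(\pi_{q,t}-\pi_{w,t})/\sqrt{\nu_t}$, or by zero if $\nu_t=0$. Replace $x_t$ by $\sqrt{\nu_t}\,x_t$. This preserves every $\langle f_q-f_{q'},x\rangle$, and hence (8). Now $\|f_q\|^2\le K\nu$, and integrating the tail at each time gives $\mathbb E\|x\|^2\le2\kappa^2R^2\nu V/b^2$. The selection step is unchanged. □

These are the hypotheses of the source's Theorem B.2. In our notation its budgets are

$$N\ge\frac{16\kappa^2R^2}{\varepsilon^2}\Big[2+\frac{16\nu}b\sqrt{KV}+\sqrt{2\log(1/\delta)}\Big]^2,$$

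$$4D_\phi+4\kappa\lambda e_c+2\kappa\lambda\epsilon_{\rm cost}+\eta_{\rm opt}+\lambda\Delta_{\rm KL}\le\frac\varepsilon2.$$

Under them, Corollary B.1 bounds the loss in $F_\lambda$ by $\varepsilon/4+\varepsilon/2$, which proves that theorem as well.
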